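# Communication Lower Bounds for the Replicator Operator: Centrality, Communities, and Cheeger Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Laplacian of Ghosh, Lerman, Teng and Yan gives random walks and epidemics a common Cheeger inequality and a common partitioning algorithm. We show that the two kinds of dynamics nevertheless differ sharply in cost. Let the edges of a connected, simple, unweighted network on $n$ vertices be split between two parties. For three of the four operators in that work, $O(n\log^2 n)$ bits of communication suffice to find a near-optimal community. For the fourth, the replicator, meeting the Cheeger guarantee takes $\Omega(n^2/\log n)$ bits in the worst case, even with randomness and unlimited interaction. So does finding a vertex whose eigenvector centrality is at least $2^{-cn}$ times the maximum, for a constant $c>0$. For a natural condition number $\kappa$ with $C\log^2 n\le\log\kappa\le n$, the cost of meeting the Cheeger guarantee is $n\log\kappa$ up to polylogarithmic factors in $n$. We also limit the conjectured extension of the framework to non-conservative dynamics. No quality function that can be specified and evaluated with $o(n^2/\log n)$ bits satisfies a two-sided polynomial Cheeger inequality for subcritical epidemics.

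## 1 Introduction

Which vertices of a network are important, and which groups are cohesive, depends on what moves along the edges. A random walker chooses one neighbor at a time, and its long-run behavior is read off from the degrees. An epidemic spreads to all neighbors at once, and its long-run behavior is given by the leading eigenvector of the adjacency matrix.

Ghosh et al. (2014) treat both processes as instances of a *generalized Laplacian*. They attach a centrality and a conductance to each such operator and prove a Cheeger inequality for it. Their Theorem 3 then finds, in nearly linear time, a set of conductance $O(\sqrt\phi)$, where $\phi$ is the optimum. They close by conjecturing that Cheeger-like inequalities continue to hold for dynamics that conserve nothing.

That theorem takes the reweighed network as its input. For three of their four special cases, the weights are functions of the degrees. For the *replicator*, which models epidemics, they are products of eigenvector centralities. The authors report numerical trouble with these weights on a power grid. One might hope to avoid the eigenvector, since a square-root guarantee is a coarse requirement.

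In this paper, we show that no method avoids its cost when cost is measured in communication. We split the edges between two parties and count the bits they exchange. Lower bounds in this model are unconditional, and they carry over to streaming and sparsification. We do not claim a lower bound on running time. Our contributions are as follows.

**Networks that compute:** We construct unweighted networks with $O(n)$ vertices whose leading eigenvalues encode an inner product of two vectors with $\Omega(n^2/\log n)$ bits each (Section 3).

**Replicator centrality:** Finding a vertex whose eigenvector centrality is at least $2^{-cn}$ times the maximum takes $\Omega(n^2/\log n)$ bits in the worst case. So does deciding whether an epidemic dies out (Section 4).

**Replicator communities:** The same bound holds for finding a set of conductance at most $n^a\phi^{1/a}$, for any fixed $a\ge1$. Sending the whole network is therefore optimal up to a logarithm, and a streaming algorithm with nearly linear memory needs nearly $n$ passes (Section 5.1).

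**Limits on Cheeger inequalities:** Conductance is a minimum over short witnesses, each evaluated by counting edges. We prove that no function of this kind with cost $o(n^2/\log n)$ obeys a polynomial Cheeger inequality for the replicator or for a subcritical epidemic. This rules out one natural reading of the conjecture above (Section 5.2).

**Nearly matching protocols:** The other three operators need only $O(n\log^2n)$ bits. For the replicator on $\kappa$-conditioned networks with $C\log^2n\le\log\kappa\le n$, the lower bound is $\Omega(n\log\kappa/\log n)$, and we give a protocol using $O(n\log^2 n\log\kappa)$ bits (Section 5.3). Our hardest networks are exponentially ill-conditioned, and the protocol shows that this is close to necessary.

## 2 Background and Related Work

A *network* is a connected, simple, unweighted graph $G=(V,E)$ with adjacency matrix $A$ and $2\le|V|\le n$. Logarithms have base two, and $n$ is sufficiently large. Table 1 collects the notation.

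**Table 1. Glossary.**

| Term | Description | Term | Description |
|---|---|---|---|
| $\rho>\rho_2$ | Two largest eigenvalues of $A$ | $v$ | Positive unit eigenvector for $\rho$ |
| $\rho(H)$ | Spectral radius of a graph $H$ | $\lambda_j$ | $j$th smallest eigenvalue of an operator |
| $R$ | Replicator $I-A/\rho$ | $N_z$ | Epidemic operator $I-A/z$ |
| $h_R(S)$ | Replicator conductance of $S$ | $\phi_R$ | Minimum of $h_R$ |

### 2.1 The Generalized Laplacian

Let $B$ be a positive diagonal matrix of biases and let $W=BAB$, with degree matrix $D_W$. Let $T\succeq I$ be a diagonal matrix of delays. Ghosh et al. (2014) define

$$\mathcal L=(TD_W)^{-1/2}(D_W-W)(TD_W)^{-1/2},\qquad h_{\mathcal L}(S)=\frac{\operatorname{cut}(S)}{\min(\operatorname{vol}(S),\operatorname{vol}(\bar S))}.$$

Here $\operatorname{cut}(S)$ is the $W$-weight of the edges leaving $S$, and $\operatorname{vol}(S)=\sum_{i\in S}(TD_W)_{ii}$. With $\phi_{\mathcal L}=\min_S h_{\mathcal L}(S)$, their Theorem 1 states that

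$$\phi_{\mathcal L}^2/2\le\lambda_2(\mathcal L)\le2\phi_{\mathcal L}.\tag{1}$$

The normalized Laplacian has $B=T=I$. The scaled Laplacian has $B=I$, and the unbiased Laplacian has $B=D_A^{-1/2}$. In these last two cases, volume is proportional to cardinality.

The replicator (Lerman & Ghosh, 2012; Smith et al., 2013) has $B=\operatorname{diag}(v)$ and $T=I$, which gives $\mathcal L=R$. Its volume is $\operatorname{vol}(U)=\rho\|v_U\|^2$, where $v_U$ is the restriction of $v$ to $U$. Hence

$$\operatorname{cut}(U)=\rho\|v_U\|^2-v_U^TAv_U\ \ge\ \Big(1-\frac{\rho(G[U])}{\rho}\Big)\operatorname{vol}(U).\tag{2}$$

We call a network **$\kappa$-conditioned** if $\lambda_2(R)\ge1/\kappa$ and $\min_iv_i\ge1/\kappa$.

The operator $N_z$ describes a linearized epidemic in which $z$ is the ratio of the recovery rate to the infection rate. If $\rho<z$, then $N_z$ is positive definite. The epidemic is then *subcritical*: every state decays to zero, so no change of basis makes the process conservative.

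### 2.2 Communication

Alice and Bob know $V$ and hold disjoint sets of edges whose union is $E$. They may use shared randomness, any number of rounds, and unlimited local computation. The cost of a protocol is the maximum number of bits exchanged. One party must give a valid answer with probability at least $2/3$.

We use one standard fact (Kushilevitz & Nisan, 1997). For fixed random coins, a protocol of cost $s$ has at most $2^s$ transcripts, and the inputs that produce a given transcript form a product set, or *rectangle*.

### 2.3 Leading Eigenvectors and Lower Bounds

Ahmadinejad et al. (2019) compute Perron vectors by solving a sequence of diagonally dominant systems. Their running time depends polylogarithmically on the conditioning. Steier (2026) bounds the change in the spectral radius under Laplacian sparsification. Our results show that, for communication, a logarithmic dependence on the conditioning is both necessary and sufficient.

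Cheeger inequalities are known for killed Markov chains (Lawler & Sokal, 1988). They are also known for gaps of Laplacians with boundary conditions or potentials (Chung & Oden, 2000; Jarret, 2018). The gap inequalities weigh each edge by the ground state, and Jarret asks when the resulting constant can be approximated. Section 5 answers this for adjacency matrices in the communication model.

Quadratic communication bounds are known for matrix singularity over finite fields (Sun & Wang, 2012), and one-pass bounds are known for principal component analysis (Price & Xun, 2024). Neither concerns the leading eigenvector of a nonnegative matrix. Guruswami & Onak (2013) and Assadi et al. (2019) prove multi-pass bounds for other graph problems. We know of no earlier superlinear interactive lower bound for the tasks studied here.

Our construction borrows three ideas. The first is the factorization of the inverse covariance of a directed Gaussian model (see Sullivant et al., 2010). The second is the 2-lift of a signed graph (Bilu & Linial, 2006). The third is the near-invariance of an integer inner product under small shifts, which Hatami et al. (2020) used in constant dimension.

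## 3 Hub Networks

Let $z=2^L+4$. Every network below has $O(z)$ vertices, with an absolute constant. We choose the integer $L$ so that this number is at most $n$ and $z=\Theta(n)$.

### 3.1 Loads and Defects

A *branch* at a vertex $r$ is a graph $H$ with $\rho(H)\le z-2$, each component of which has some vertices joined to $r$. If $e$ is the indicator vector of the neighbors of $r$ in $H$, the *load* of the branch is

$$e^T(zI-A_H)^{-1}e .$$

Loads add over disjoint unions.

A *hub network* consists of at most three *hubs* $r_j$, branches at these hubs, and long paths, called *tethers*, which join the hubs in a tree. The interior of a tether counts as a branch at both of its ends, with load at most $1/(z-2)$. The *defect* $\delta_j$ is $z$ minus the total load at $r_j$.

**Lemma 1 (Defects Determine the Leading Eigenvalues).** *Let $P\ge L$. Suppose that every tether has at least $2P/L$ interior vertices and that $2^{-P}\le|\delta_j|\le1$ for all $j$. Delete any proper subset of the hubs, and let $\delta_{(1)}\le\delta_{(2)}\le\cdots$ be the defects of the remaining hubs. For each such $\delta_{(j)}$, the $j$th largest adjacency eigenvalue of the remaining graph is $z-\vartheta_j\delta_{(j)}$, where $1/(2n)\le\vartheta_j\le2n$.*

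*Proof.* List the remaining hubs first. The matrix $zI-A$ of the remaining graph is

$$\begin{pmatrix}zI&-Z^T\\-Z&H'\end{pmatrix}=U^T\begin{pmatrix}\Sigma&0\\0&H'\end{pmatrix}U,\qquad U=\begin{pmatrix}I&0\\-H'^{-1}Z&I\end{pmatrix},$$

where $H'\succeq2I$ and $\Sigma=zI-Z^TH'^{-1}Z$. No vertex is adjacent to two hubs, so $\|Z\|\le\sqrt n$ and $\|U^{\pm1}\|^2\le(1+\sqrt n/2)^2\le n$. By the min-max principle, congruence by $U$ multiplies each ordered eigenvalue by a factor in $[1/n,n]$.

The diagonal entries of $\Sigma$ are the defects. Up to sign, a nonzero off-diagonal entry is the corner entry of $(zI-A_{\rm path})^{-1}$ for a tether with some number $N$ of interior vertices. The first column of this inverse starts with an entry at most $1/(z-1)$ and decreases by a factor of at least $z-1$ at each step. The corner entry is thus at most $(z-1)^{-N}\le2^{-2P}$.

It follows that the $j$th eigenvalue of $\Sigma$ is within $2^{1-2P}\le|\delta_{(j)}|/2$ of $\delta_{(j)}$. These eigenvalues are less than $2$, so they precede those of $H'$. ∎

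### 3.2 Tuning a Load

Although all edges have weight one, a load can be set to exponential precision with $O(z)$ vertices.

**Lemma 2 (Tuner).** *For $\tau\in[z-1,z+1]$ and $L\le P\le z$, there is a branch with load in $[\tau-2^{-P},\tau]$. It has $O(z)$ vertices, all within distance $O(P/L)$ of the hub.*

*Proof.* Put $J'=\lceil P/L\rceil$. For each $0\le i<L$, take $2^i$ new neighbors of the hub and join them all to the first vertex of a new path $u_{i,1},\dots,u_{i,J'}$. We call the $u_{i,j}$ *sites*, and we will attach leaves to them.

Suppose each site has at most nine leaves. All degrees in this branch $H$ are then at most $z-2$. Let $\psi=(zI-A_H)^{-1}e$. Eliminate the leaves and solve for $\psi$ backwards along each path. This shows that $\psi(u_{i,j})/\psi(u_{i,j-1})$ lies in $[1/z,1/(z-1)]$ for $j\ge2$. Since $2^i/z\le1/2$, the ratio of $\psi(u_{i,1})$ to $2^i/z$ lies in the same interval. As $J'=o(z)$, we obtain, uniformly,

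$$\psi(u_{i,j})=(1+o(1))\,2^iz^{-j-1}.$$

The load of $H$ is $\sum_i2^i(1+\psi(u_{i,1}))/z\le2$. By the Sherman–Morrison formula, one more leaf at $u=u_{i,j}$ raises it by

$$\frac{\psi(u)^2}{z-(zI-A_H)^{-1}_{uu}}=(1+o(1))\,w_{i,j},\qquad w_{i,j}=4^iz^{-2j-3}.\tag{3}$$

Start with no leaves at the sites, and add $4z$ pendant neighbors of the hub, which have total load $4$. Call $\tau$ minus the current load the *deficit*. In each step below, we add as much as possible while keeping the deficit nonnegative.

1. Join the hub to every vertex of a $(z-2)$-regular circulant graph on $N$ vertices. This adds $N/2$. Here $N=2z-O(1)$, and the circulant exists because $z$ is even. The deficit is now below $1/2$.
2. Add more pendant neighbors. Each adds $1/z$, and at most $z/2$ are used.
3. Join disjoint pairs of pendant neighbors by edges. Each pair adds $2/(z(z-1))$, and at most $z/2$ pairs are used.
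4. Attach single leaves to pendant neighbors not used in step 3. Each adds $1/(z(z^2-1))$, and at most $2(z+1)$ are used. The deficit is now below $2z^{-3}$.
5. Visit the sites in decreasing order of $w_{i,j}$ and attach leaves to them.

In step 5, the first value of $w_{i,j}$ is $(1/4-o(1))z^{-3}$, and consecutive values have ratio $4+o(1)$. By (3) and induction, the deficit on arrival at a site is at most $(8+o(1))w_{i,j}$. Thus no site receives more than eight leaves. The final deficit is below $2z^{-2J'-3}\le2^{-P}$. Every component of the branch has maximum degree at most $z-2$, as required. ∎

### 3.3 Encoding an Inner Product

Fix $a\ge1$ and set

$$\gamma=\frac1{16a^2},\qquad\beta=\frac{\gamma}{8a}.$$

Let $k=JL$, where $J$ is an integer and

$$C_0L^2\le k\le c_02^L.\tag{4}$$

The constant $c_0$ is small and absolute, and $C_0$ is large in terms of $a$. We write $f\lesssim g$ for $f\le2^{O(L^2)}g$, where the implied constant may depend on $a$ but not on $C_0$. We write $f\approx g$ if $f\lesssim g$ and $g\lesssim f$. By (4), these factors are negligible beside the fixed powers of $2^k$ that occur below.

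Put

$$m_0=\lfloor\beta J/16\rfloor,\qquad m_1=\lfloor c_02^L/k\rfloor,\qquad m=m_0m_1=\Theta_a(n/\log n).$$

Consider block diagonal matrices $X$ with $m_1$ blocks, each an $m_0\times k$ matrix of signs. Index the columns within a block by pairs $(j,i)$ with $1\le j\le J$ and $0\le i<L$. Row $r$ of $X$ encodes the number

$$x_r=\sum_{j,i}X_{r,(j,i)}\,2^iz^{-j},$$

where the sum is over the columns of its block. Thus $x\in[-1,1]^m\cap Q^{-1}\mathbb Z^m$, where $Q=z^J\in[2^k,2^{k+1}]$.

The map $X\mapsto x$ is injective. Indeed, each digit $\sum_i\pm2^i$ determines its signs, and half the difference of two digits is an integer of absolute value less than $z$.

The Gram matrix $XX^T$ takes at most $(2k+1)^{m_1m_0^2}\le2^{\beta mk/16}$ values. Fix a most frequent value, and let $\mathcal X$ be the corresponding set of vectors $x$. Then

$$|\mathcal X|\ge2^{(1-\beta/16)mk}.\tag{5}$$

Since $\|XX^T\|\le m_0k\le z^2/4$, the fixed matrix $\Gamma=(I-2XX^T/z^2)^{-1}$ satisfies $I\preceq\Gamma\preceq2I$. For $x,y\in\mathcal X$, define

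$$F(x,y)=\tfrac12(x+y)^T\Gamma(x+y)\in[0,4m].$$

A directed circuit for $x+y$ is easy to build. The difficulty is that walks in an undirected network also run backwards, and their contribution would swamp the low-order digits. The next lemma cancels the backward walks inside the circuit exactly. The remaining ones depend only on the Gram matrix that we have fixed.

**Lemma 3 (Encoder).** *There are numbers $\ell_0\in[0,2/z]$ and $2^{-O(L^2)}\le\omega\le z^{-3}$ with the following property. For all $x,y\in\mathcal X$, there is a branch with load exactly $\ell_0+\omega F(x,y)$. It has diameter at most five and a fixed set of $O(z)$ vertices. Its edges split into a part depending only on $x$ and a part depending only on $y$.*

*Proof.* Let $X$ and $Y$ be the matrices that encode $x$ and $y$.

*The circuit.* We build an acyclic digraph with signed arcs. It has $m$ *roots*, one for each row. It also has a *tap* for each column of $X$ and for each column of $Y$. The arcs from roots to taps, with their signs, are the nonzero entries of $X$ and $Y$. All other arcs in this first stage are positive.

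- For each of the two matrices, each block and each $i$, take a directed path $c_J\to\cdots\to c_1$. Add an arc from tap $(j,i)$ to $c_j$.
- For each $i$, merge the $2m_1$ path ends by a tree with in-degree at most two and all leaves at the same depth. Use the same tree shape for every $i$.
- Follow the $i$th tree by $L$ links in series. Exactly $i$ links consist of two parallel paths of length two. The others consist of one path of length two.
- Merge the $L$ results by another tree with in-degree at most two and all leaves at the same depth. Call its last vertex $o$.

Call the non-root vertices built so far *gates*. There are $O(m_1k)$ gates, each of out-degree at most two. From a tap $(j,i)$ to $o$ there are exactly $2^i$ paths. All have length $j+d-1$, for a common $d=O(L)$.

*Orthogonality.* Write $\Pi_{u'u}$ for the sign of the arc $u\to u'$, or zero if there is no arc. We now add *sinks* to make the gate columns of $\Pi$ orthogonal.

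- For each non-tap gate with two parents, add a sink with the same parents and with signs $+1$ and $-1$.
- Give each gate private sinks until it has exactly four children.
- Add $2^L$ sinks that receive an arc from every gate. For the signs, assign distinct columns of a Hadamard matrix of order $2^L$ to distinct gates.

For small $c_0$, there are at most $2^L/16$ vertices besides the last $2^L$ sinks, so enough columns are available. The gate columns of $\Pi$ are now orthogonal and have squared norm $2^L+4=z$. They are also orthogonal to the root columns, since only roots send arcs to taps. Hence $\Pi^T\Pi$ is block diagonal. It equals $XX^T+YY^T=2XX^T$ on the roots, $zI$ on the gates, and zero on the sinks.

*The symmetric matrix.* Let $M=\Pi+\Pi^T-I_{\rm gates}$, where $I_{\rm gates}$ is the diagonal indicator of the gates. Let $D$ be block diagonal, equal to $z\Gamma^{-1}$ on the roots and to $zI$ elsewhere. The root rows of $\Pi$ vanish, so $D\Pi=z\Pi$. Therefore

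$$(I-\Pi/z)^TD\,(I-\Pi/z)=D-\Pi-\Pi^T+\Pi^T\Pi/z=zI-M.$$

Let $g$ be row $o$ of $(I-\Pi/z)^{-1}$. Its entry $g_u$ is the signed sum of $z^{-\text{length}}$ over the directed paths from $u$ to $o$. On the roots, $g$ equals $z^{-d}(x+y)$. Its other entries do not depend on $x$ or $y$. Thus, with $\omega=z^{-2d-1}$,

$$(zI-M)^{-1}_{oo}=gD^{-1}g^T=2\omega F(x,y)+\text{a nonnegative constant}.\tag{6}$$

*Removing the signs.* Replace each vertex $u$ by two copies $u^+$ and $u^-$. If $M_{uu'}=1$, join the copies of $u$ and $u'$ with equal signs. If $M_{uu'}=-1$, join the copies with opposite signs. For the diagonal entry of a gate, this gives the single edge $u^+u^-$.

The result is a simple graph. Its adjacency matrix acts as $M$ on antisymmetric vectors and as $|M|$, the entrywise absolute value, on symmetric vectors. Its spectral radius is at most

$$\sqrt{2^L\cdot2^L/16}+2^L/16<z/2.$$

Any two copies of gates are within distance three, and every other vertex is adjacent to one. So the diameter is at most five.

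Join the hub to $o^+$ alone. The load is

$$\tfrac12(zI-|M|)^{-1}_{oo}+\tfrac12(zI-M)^{-1}_{oo}\le 2/z.$$

The matrix $|M|$ does not depend on $x$ or $y$, so (6) gives the stated formula. Only the edges between roots and $Y$-taps depend on $y$, and these do not depend on $x$. ∎

### 3.4 Indistinguishable Thresholds

We next show that $F(x,y)$ is hard to compare with a public number $t$. The parties must be allowed to see $t$, even though it reveals many leading digits of $F$.

Let $x$ and $y$ be independent and uniform in $\mathcal X$. Let $\xi$ be independent noise with the Fejér density

$$\nu(u)=\frac{1-\cos(2^{k/2}u)}{\pi2^{k/2}u^2},\qquad\hat\nu(\theta)=\max(0,1-2^{-k/2}|\theta|).$$

Then $|\xi|\le2^{-k/3}$ with probability $1-o(1)$. For a real shift $\eta$, put

$$t=F(x,y)+\eta+\xi .$$

Alice receives $(x,t)$ and Bob receives $(y,t)$. They reject if $t$ is outside $\mathcal I=[-1,4m+1]$.

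**Lemma 4 (Small Shifts Are Invisible).** *Let a protocol have cost at most $\beta mk/8$, including its final decision bit. Let $p(\eta)$ be its acceptance probability. Then $|p(\eta)-p(\eta')|=o(1)$ whenever $|\eta|,|\eta'|\le2^{-2\beta k}$.*

*Proof.* We first show that, for every rectangle $\mathcal A\times\mathcal B$ and every $\theta$ with $2^{\beta k}\le|\theta|\le2^{k/2}$,

$$\big|\mathbb E\,\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal B}(y)e^{\mathrm i\theta F(x,y)}\big|\le2^{-\beta mk/4}.\tag{7}$$

The function $F$ equals $x^T\Gamma y$ plus terms that depend on one input only. The left side of (7) is therefore at most $\|\Psi\|/|\mathcal X|$, where $\Psi=(e^{\mathrm i\theta x^T\Gamma y})_{x,y\in\mathcal X}$.

Let $x$ range over the whole grid $[-1,1]^m\cap Q^{-1}\mathbb Z^m$. This adds rows to $\Psi$ and cannot decrease its norm. Then

$$(\Psi^*\Psi)_{y,y'}=\prod_{r=1}^m\ \sum_{|j|\le Q}e^{\mathrm iju_r/Q},\qquad u=\theta\,\Gamma(y'-y).$$

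We have $|u_r|\le4\sqrt m\,2^{k/2}\le Q$. Summing the geometric series bounds the $r$th factor by $7Q/(1+|u_r|)$.

For fixed $y$, the points $u$ have pairwise Euclidean distance at least $|\theta|/Q$, because $\Gamma\succeq I$. A half-open unit cube thus contains at most $(2Q\sqrt m/|\theta|)^m$ of them. Summing over unit cubes gives a harmonic sum of size $O(k)$ in each coordinate. Every absolute row sum of $\Psi^*\Psi$, and hence $\|\Psi\|^2$, is therefore at most $\big(O(Q^2k\sqrt m)/|\theta|\big)^m$. By (4) and (5),

$$\frac{\|\Psi\|}{|\mathcal X|}\le\big(O(k\sqrt m)\,2^{-\beta k}\big)^{m/2}\,2^{\beta mk/16}\le2^{-\beta mk/4}.$$

This proves (7).

Now let $\alpha(x,y,t)$ be the acceptance probability on a given input. Fourier inversion of $\nu$ gives

$$p(\eta)=\frac1{2\pi}\int\hat\nu(\theta)\,e^{-\mathrm i\theta\eta}\int_{\mathcal I}e^{\mathrm i\theta t}\,\mathbb E\big[\alpha(x,y,t)e^{-\mathrm i\theta F(x,y)}\big]\,dt\,d\theta .$$

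Write $p=p_{\rm low}+p_{\rm high}$ by splitting the outer integral at $|\theta|=2^{\beta k}$. For fixed $t$ and fixed coins, the accepted inputs form at most $2^{\beta mk/8}$ disjoint rectangles. So (7) gives, for every real $\eta$,

$$|p_{\rm high}(\eta)|\le2^{k/2}(4m+2)\,2^{-\beta mk/8}=o(1).$$

Consequently $|p_{\rm low}|\le2$ on the whole line. Bernstein's inequality states that a bounded function with frequencies in $[-\Theta,\Theta]$ satisfies $\|f'\|_\infty\le\Theta\|f\|_\infty$. Hence

$$|p_{\rm low}(\eta)-p_{\rm low}(\eta')|\le2\cdot2^{\beta k}\cdot2\cdot2^{-2\beta k}=o(1).\qquad∎$$

### 3.5 Special Cases

For $t\in\mathcal I$, define a network $G(x,y,t)$ with three hubs. Join $r_0$ to $r_1$ by a tether with $20J+1$ interior vertices, and call the middle one $q$. Join $r_0$ to $r_2$ by a tether with $2J$ interior vertices. Attach the encoder to $r_1$. Finally, attach a tuner with $P=k$ to each hub, so that

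$$\delta_0=2^{-k}+\epsilon_0,\qquad\delta_1=\omega\,(t-F(x,y))+\epsilon_1,\qquad\delta_2=2^{-\gamma k}+\epsilon_2,$$

with $0\le\epsilon_j\le2^{-k}$.

The tuner at $r_1$ has target $z-\ell_0-\omega t$ minus the tether load. It depends on $t$ alone. Alice can therefore build one part of the edge set from $(x,t)$, and Bob can build the rest from $y$.

We use three shifts. When $|\xi|\le2^{-k/3}$, they give the following cases.

| Case | Shift $\eta$ | Defect of $r_1$ | Order of the defects |
|---|---|---|---|
| Near | $2^{-k/4}$ | $\delta_1\approx2^{-k/4}$ | $0<\delta_0\ll\delta_1\ll\delta_2$ |
| Far | $2^{-2\beta k}$ | $\delta_1\approx2^{-2\beta k}$ | $0<\delta_0\ll\delta_2\ll\delta_1$ |
| Supercritical | $-2^{-2\beta k}$ | $-\delta_1\approx2^{-2\beta k}$ | $\delta_1<0<\delta_0\ll\delta_2$ |

In the near and far cases, Lemma 1 gives $z-1<\rho<z$ and

$$\lambda_2(R)\approx\min(\delta_1,\delta_2),\qquad\rho-\rho(G-r_0-r_2)\approx\delta_1,\qquad\rho-\rho(G-r_0-r_1)\approx\delta_2.\tag{8}$$

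In the supercritical case, it gives

$$\rho-z\approx2^{-2\beta k},\qquad\rho_2<z,\qquad\rho(G-r_1)<z.\tag{9}$$

In all three cases $\lambda_2(R)\ge2^{-k}$. The diameter is $O(J)$, and the entries of $v$ at adjacent vertices differ by a factor of at most $\rho\le n$. So the networks are $2^{C_1k}$-conditioned for an absolute constant $C_1$.

Suppose $C\log^2n\le\log\kappa\le n$, with $C$ large in terms of $a$. Let $k$ be the largest multiple of $L$ that is at most $\min(\log\kappa/C_1,\ c_02^L)$. Then (4) holds, $k=\Theta(\log\kappa)$, and the networks are $\kappa$-conditioned. A protocol that tells two of the cases apart with probability $2/3$ has $|p(\eta)-p(\eta')|\ge1/3-o(1)$. Lemma 4 therefore gives the following.

**Corollary 1.** *For these parameters, distinguishing any two of the three cases takes $\Omega_a(n\log\kappa/\log n)$ bits.*

## 4 Replicator Centrality

The generalized centrality of vertex $i$ under the replicator is $\rho v_i^2$, so it ranks vertices as $v$ does. In our networks, the sign of $\delta_1$ decides which end of the long tether holds almost all of $v$.

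Let $V_1$ be the component of $G-q$ that contains $r_1$, and let $V_0$ be the other component.

**Lemma 5 (Localization).** *In all three cases, $v_q\le2^{-9k}$. In the near and far cases, $\|v_{V_1}\|\le2^{-8k}$. In the supercritical case, $\|v_{V_0}\|\le2^{-8k}$.*

*Proof.* The circulant in a tuner gives $\rho\ge z-2>2^L$. At an interior vertex of a tether, $v$ is at most $2/\rho$ times its larger neighboring value. Hence $v_q\le(2/\rho)^{10J}\le2^{-9k}$.

The only edge leaving $V_i$ goes to $q$. The eigenvector equation on $V_i$ therefore gives

$$\|v_{V_i}\|\le\frac{v_q}{\rho-\rho(G[V_i])}.$$

The graph $G[V_1]$ is a subgraph of $G-r_0-r_2$, and $G[V_0]$ is a subgraph of $G-r_1$. By (8) or (9), the relevant denominator is at least $2^{-k}$. ∎

**Theorem 1 (Centrality and the Epidemic Threshold).** *There are constants $c,C>0$ such that the following holds whenever $C\log^2n\le\log\kappa\le n$. On $\kappa$-conditioned networks with at most $n$ vertices, each of these tasks takes $\Omega(n\log\kappa/\log n)$ bits:*

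1. *finding a vertex $u$ with $v_u\ge\kappa^{-c}\max_iv_i$;*
2. *deciding whether $\rho<z$ for a given integer $z$.*

*In particular, taking $\kappa=2^n$ gives the bound $\Omega(n^2/\log n)$.*

*Proof.* Take $a=1$, and choose $c$ so that $\kappa^c\le2^k$. A valid vertex then has $v_u\ge2^{-k}/\sqrt n$. By Lemma 5, it lies in $V_0$ in the far case and in $V_1$ in the supercritical case. Also, $\rho<z$ in the far case and $\rho>z$ in the supercritical case. Either task distinguishes these two cases with one extra bit, so Corollary 1 applies. ∎

## 5 Replicator Community Quality

Theorem 1 leaves open whether a good community can be found without knowing which vertices are central. It also leaves open whether some other quality function could replace $h_R$. We settle these two questions and then give upper bounds.

### 5.1 Replicator Conductance

Both $r_1$ and $r_2$ anchor a candidate community, and the hub with the smaller defect anchors the better one. A protocol might try to hedge by returning their union. The unequal tether lengths prevent this, because the volume at $r_2$ then dominates the volume at $r_1$.

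**Theorem 2 (Cost of the Cheeger Guarantee).** *For every $a\ge1$ there is a constant $C$ such that the following holds whenever $C\log^2n\le\log\kappa\le n$. On $\kappa$-conditioned networks with at most $n$ vertices, each of these tasks takes $\Omega_a(n\log\kappa/\log n)$ bits:*

1. *finding a set $S$ with $h_R(S)\le n^a\phi_R^{1/a}$;*
2. *finding a number between $n^{-a}\lambda_2(R)^a$ and $n^a\lambda_2(R)^{1/a}$.*

The case $a=2$ of the first task covers the guarantee in Theorem 3 of Ghosh et al. (2014).

*Proof.* We show that each task distinguishes the near case from the far case. For the first task, let $S$ be a valid answer, and let $U$ be the side of its cut that does not contain $r_0$. We always have $h_R(S)\ge\operatorname{cut}(U)/\operatorname{vol}(U)$.

*In the far case, $r_2\in U$.* By (1) and (8), $\phi_R\lesssim2^{-\gamma k/2}$, so $h_R(S)\lesssim2^{-\gamma k/(2a)}$. If $r_2\notin U$, then (2) and (8) give

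$$h_R(S)\gtrsim\delta_1\approx2^{-\gamma k/(4a)},$$

a contradiction.

*In the near case, $r_2\notin U$.* Now $\phi_R\lesssim2^{-k/8}$, so $h_R(S)\lesssim2^{-k/(8a)}$.

We first bound $v_{r_2}$ from below. Deleting the hubs leaves spectral radius at most $z-2<\rho-1$. By the eigenvector equation, the norm of $v$ off the hubs is at most $\sqrt n$ times its norm on the hubs. Lemma 5 then gives $\max(v_{r_0},v_{r_2})\gtrsim1$. These two hubs are at distance $2J+1$, so $v_{r_2}\gtrsim z^{-2J-1}\gtrsim2^{-2k}$.

Suppose that $r_2\in U$, and put $U'=U\setminus\{r_1\}$. By (2) and (8),

$$\operatorname{cut}(U')\gtrsim2^{-\gamma k}\operatorname{vol}(U'),\qquad\operatorname{vol}(U')\ge\rho v_{r_2}^2\gtrsim2^{-4k}.$$

Putting $r_1$ back changes the cut and the volume by at most $\rho v_{r_1}^2\lesssim2^{-16k}$ each. Hence $h_R(S)\gtrsim2^{-\gamma k}\ge2^{-k/(16a)}$, again a contradiction.

For the second task, a valid answer is $\lesssim2^{-k/(4a)}$ in the near case and $\gtrsim2^{-a\gamma k}=2^{-k/(16a)}$ in the far case. Corollary 1 completes the proof. ∎

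A $p$-pass streaming algorithm with $s$ bits of memory gives a protocol of cost $2ps$. Taking $\kappa=2^n$ yields the following.

**Corollary 2 (Streaming).** *Suppose a randomized algorithm makes $p$ passes over an arbitrarily ordered edge stream and uses $s$ bits of memory. If it performs one of the tasks of Theorem 2, or of Theorem 1 with $\kappa=2^n$, on all networks with at most $n$ vertices, then $ps=\Omega(n^2/\log n)$.*

In contrast, two passes and $n\operatorname{polylog}n$ bits suffice to meet the Cheeger guarantee for the other three operators. The first pass computes the degrees, and the second builds a spectral sparsifier (Kelner & Levin, 2013).

### 5.2 Cheeger Inequalities without the Eigenvector

The spectral gap of $N_z$ is $(\rho/z)\lambda_2(R)$. So (1) already gives a Cheeger inequality for this non-conservative operator, provided that the conductance may refer to $v$. The conjecture of Ghosh et al. (2014) is informal and does not say which conductance is intended. We consider the reading in which community quality is obtained by counting edges, as it is for random walks.

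A **quality function of cost $s$** has the form

$$\Phi(G)=\min_\pi h(G,\pi),\qquad h\ge0.$$

For each vertex set, $\pi$ ranges over at most $2^s$ *witnesses*. For each witness, $h(G,\pi)$ must be determined by the transcript of a deterministic protocol of cost $s$, however the edges are split.

Ordinary conductance has cost $O(n)$. Cost $n\operatorname{polylog}n$ allows much more. The witness can be a multiway partition, a hierarchy of clusters, or a list of vertex weights of polylogarithmic precision. The function $h$ can depend arbitrarily on the witness and on the numbers of edges in $n\operatorname{polylog}n$ adaptively chosen sets of vertex pairs.

**Theorem 3 (No Cheeger Inequality of Low Cost).** *There are constants $c,C>0$ and, for each large $n$, an integer $z\le n$ with the following property. Let $n\log n\le s\le cn^2/\log n$, and let $\Phi$ be a quality function of cost $s$. Let $\mu$ be any one of*

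$$\lambda_1(N_z),\qquad\lambda_2(N_z),\qquad\lambda_2(N_z)-\lambda_1(N_z),\qquad\lambda_2(R).$$

*Then there are networks $G$ and $G'$ on the same set of at most $n$ vertices, both with $\rho<z$, such that*

$$\Phi(G')\le\Phi(G),\qquad\mu(G)\le2^{-cn},\qquad\mu(G')\ge2^{-C(s/n)\log n}.$$

*Consequently, for fixed $a\ge1$, a quality function satisfying $n^{-a}\Phi^a\le\mu\le n^a\Phi^{1/a}$ on all networks with at most $n$ vertices and $\rho<z$ has cost $\Omega_a(n^2/\log n)$.*

*Proof.* Use the encoder with $\beta=1/128$, and put $P=2^L$. Take two hubs $r_0$ and $r_1$, joined by a tether with $\lceil2P/L\rceil$ interior vertices. Attach the encoder to $r_1$. For $t\in\mathcal I$, attach tuners of precision $2^{-P}$ so that

$$2^{-P}\le\delta_0\le2^{1-P},\qquad\delta_1=2^{-P/2}+\omega\,(t-F(x,y))+\epsilon_t .$$

Here $\epsilon_t\in[0,2^{-P}]$ depends only on $t$. Call this network $G^*(x,y,t)$.

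For $x\in\mathcal X$, let $t(x)$ be $F(x,x)$ rounded up to a multiple of $2^{-P}$. The network $G_x=G^*(x,x,t(x))$ has $2^{-P/2}\le\delta_1\le2^{1-P/2}$.

Label $x$ by three items: the value $t(x)$, an optimal witness for $G_x$, and the transcript that evaluates this witness. There are at most $(4m+2)2^{P+2s}$ labels, whereas $|\mathcal X|\ge2^{mk/2}$. Choose $k=\Theta((s/n)\log n)$ with a large enough constant. The range of $s$ ensures (4), and two distinct vectors $x,x'$ must have the same label.

Let $t$ and $\pi$ be their common threshold and witness. Set $G=G_x$ and $G'=G^*(x,x',t)$. By the rectangle property, the input $(x,x')$ produces the same transcript as $(x,x)$. Thus

$$\Phi(G')\le h(G',\pi)=h(G,\pi)=\Phi(G).$$

On the other hand, the parallelogram identity gives

$$\delta_1(G')=\frac{\delta_1(G_x)+\delta_1(G_{x'})}2+\frac\omega2(x-x')^T\Gamma(x-x')\ \ge\ \frac{\omega}{2Q^2}\ \ge\ 2^{-O(k)}.$$

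In both networks, all defects lie in $[2^{-P},1]$ and $\delta_1/\delta_0\ge2^{P/2-1}$. By Lemma 1, both have $\rho<z$, and each of the last three choices of $\mu$ is within a factor $n^{O(1)}$ of $\delta_1$. For $\mu=\lambda_1(N_z)$, use the same construction without $r_0$, its tuner and the tether. This proves the first statement.

For the second, the assumed inequality gives $\mu(G')\le n^a\big(n^a\mu(G)\big)^{1/a^2}$. This contradicts the first statement when $s=c_an^2/\log n$ and $c_a$ is small enough. ∎

The bound on the cost is optimal up to the logarithm, since $\Phi=\mu$ itself has cost $O(n^2)$.

### 5.3 Spectral Partitioning with Little Communication

We finish with upper bounds. In this subsection $n=|V|$, and the notation of Section 3 is no longer in force. For a positive vector $b$, let $\Delta_b$ be the Laplacian $D_W-W$ of the network with edge weights $b_ib_j$.

**Proposition 1 (Known Biases).** *If both parties know $b$, a deterministic protocol of cost $O(n\log^2n)$ gives both of them a Laplacian $\tilde\Delta$ with $0.9\Delta_b\preceq\tilde\Delta\preceq1.1\Delta_b$. For the normalized, scaled and unbiased Laplacians, this cost suffices to find a set $S$ with $h_{\mathcal L}(S)\le2\phi_{\mathcal L}$.*

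*Proof.* We use the sampling theorem of Spielman & Srivastava (2011) in its independent form, which follows from the matrix Chernoff bound (Tropp, 2012). Let $l_e$ be the weight of edge $e$ times its effective resistance, so that $\sum_el_e\le n$. Keep each edge independently with probability $p_e\ge\min(1,Cl_e\log n)$, and multiply its weight by $1/p_e$. With high probability, the resulting Laplacian lies between $0.9$ and $1.1$ times the original.

Each party applies this to its own edges. It takes $p_e$ to be the least admissible power of two that is at least $1/n$. Some successful sample has $O(n\log n)$ edges. The party sends these edges and their multipliers, using $O(\log n)$ bits for each. The sum of the two sampled Laplacians is $\tilde\Delta$.

For the three named operators, the parties first exchange degrees. This determines $b$, and it determines the volumes up to a common factor. They then minimize conductance using the cuts of $\tilde\Delta$. ∎

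The entries of $b$ may range over any scale. Thus the replicator would be cheap if its biases were known, and all the cost in Theorem 2 comes from not knowing them.

Adaptive guessing does not remove this cost. Suppose an algorithm sees the network only by requesting such a sparsifier for biases of its choice, and must succeed whichever valid sparsifiers it receives. By Proposition 1 and Theorem 2, it needs $\Omega(n/\log^3n)$ requests in the worst case to meet the Cheeger guarantee for the replicator.

To compute $v$, we follow the strategy of Ahmadinejad et al. (2019), who move a shift $\sigma$ toward $\rho$ and rescale $H_\sigma=\sigma I-A$ to be diagonally dominant. We use the logarithmic-barrier scaling of Khachiyan & Kalantari (1992), which Vladu (2025) studies for M-matrices. The new point is that each phase needs only $O(\log n)$ iterations and $O(\log n)$ bits per coordinate, however small $\sigma-\rho$ is. We write $\|x\|_K^2=x^TKx$.

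> **Algorithm 1. Two-Party Eigenvector Centrality**
>
> **Input:** a $\kappa$-conditioned network $A=A_1+A_2$, where Alice holds $A_1$ and Bob holds $A_2$.
>
> **Output:** a vector $u$, known to both parties.
>
> - Set $\sigma=2n$ and $K=2nI$.
> - Repeat the following phase $O(\log(n\kappa))$ times.
>   1. Replace $\sigma$ by $\sigma-\lambda_1(K)/4$. Put $H=H_\sigma$ and $x=0$.
>   2. Repeat $O(\log n)$ times: agree on a vector $g$ with $\|g-Hx\|_{K^{-1}}\le10^{-3}$, and replace $x$ by the minimizer over $y>0$ of
>   $$\big\|y-x+\tfrac12K^{-1}g\big\|_K^2-\sum_i\ln y_i .$$
>   3. Obtain $\tilde\Delta$ from Proposition 1 with $b=x$. Set $K=\operatorname{diag}(x)^{-1}(\tilde\Delta+I)\operatorname{diag}(x)^{-1}$.
> - Output a unit eigenvector $u$ for $\lambda_1(K)$, with positive sum.

**Theorem 4 (Nearly Matching Upper Bound).** *On $\kappa$-conditioned networks, Algorithm 1 is a deterministic protocol of cost $O(n\log^2n\,\log(n\kappa))$. It outputs $u$ with $0.9v_i\le u_i\le1.1v_i$ for all $i$. Within the same cost, the parties can find a set $S$ with $h_R(S)\le4\phi_R$ and estimate $\lambda_2(R)$ within a factor of two.*

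*Proof.* We maintain the invariant

$$\sigma>\rho,\qquad\tfrac12H_\sigma\preceq K\preceq2H_\sigma,$$

which holds initially. Step 1 multiplies $\sigma-\rho$ by a factor in $[1/2,7/8]$. After that step, $K/4\preceq H\preceq2K$.

*Convergence of step 2.* Let $x^*$ minimize $\frac12x^THx-\sum_i\ln x_i$ over positive vectors. Then $x_i^*(Hx^*)_i=1$ for every $i$. It follows that $\|x^*\|_H^2=n$ and $\|x^*\|_K\le2\sqrt n$. It also follows that $x^*$ is a fixed point of the update when $g=Hx^*$.

The update applies a proximal map, which is nonexpansive in the $K$-norm, to $x-\frac12K^{-1}g$. The map $I-\frac12K^{-1}H$ has $K$-norm at most $7/8$. So the error $\varepsilon=\|x-x^*\|_K$ satisfies

$$\varepsilon_{\rm new}\le\tfrac78\,\varepsilon+\tfrac12\cdot10^{-3}.$$

Thus $\|x\|_K\le4\sqrt n$ throughout, and $\|x-x^*\|_H\le0.01$ after $O(\log n)$ iterations.

*Cost of step 2.* The vector $K^{-1/2}Hx$ has norm at most $2\|x\|_K\le8\sqrt n$. It is the sum of Alice's vector $K^{-1/2}(\sigma x-A_1x)$ and Bob's vector $-K^{-1/2}A_2x$.

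These two vectors may be huge, so we use modular rounding, as in Davies et al. (2021). Each party rounds its coordinates to the nearest multiple of $10^{-3}/n$ and sends them modulo $20n$. Each rounded sum has absolute value below $10n$, so its residue determines it. Multiplying the recovered vector by $K^{1/2}$ gives a valid $g$. This uses $O(n\log n)$ bits per iteration, so a phase costs $O(n\log^2n)$ bits.

*Step 3 restores the invariant.* Products of vectors below are entrywise. The matrix $\operatorname{diag}(x^*)H\operatorname{diag}(x^*)$ has all row sums equal to one, so it equals $\Delta_{x^*}+I$. Define

$$\|f\|_*^2=f^T(\Delta_{x^*}+I)f=\|x^*f\|_H^2 .$$

We have $\|f\|_\infty\le\|f\|_*$. The product rule for differences along edges then gives

$$\|fe\|_*\le\|f\|_\infty\|e\|_*+\|e\|_\infty\|f\|_*\le2\|f\|_*\|e\|_* .$$

Write $x=x^*(1+e)$, so that $\|e\|_\infty\le\|e\|_*\le0.01$. For any vector $y=xf$, we obtain

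$$y^THy=\|f+fe\|_*^2=(1\pm0.02)^2\|f\|_*^2 .$$

The new matrix $K$ satisfies

$$y^TKy=f^T(\tilde\Delta+I)f=(1\pm0.1)(1\pm0.01)^2\|f\|_*^2 .$$

The two forms are within a factor of two, as required.

*The output.* After $O(\log(n\kappa))$ phases, $\sigma-\rho\le\kappa^{-3}/800$. The invariant gives $u^TH_\sigma u\le4(\sigma-\rho)$, while $\rho-\rho_2=\rho\lambda_2(R)\ge1/\kappa$. So the component of $u$ orthogonal to $v$ has squared norm at most $4\kappa(\sigma-\rho)$. For one choice of the sign of $u$,

$$\|u-v\|^2\le8\kappa(\sigma-\rho)\le\frac1{100\kappa^2}.$$

Since $v_i\ge1/\kappa$, this choice has positive entries and satisfies the entrywise bound.

Finally, apply Proposition 1 with $b=u$. The resulting Laplacian lies between $0.729\Delta_v$ and $1.331\Delta_v$. The same factors bound its cuts and degrees. Hence every conductance, and the second normalized eigenvalue, is preserved within a factor $1.331/0.729<2$. Minimizing conductance in the sparsifier gives $h_R(S)\le4\phi_R$. ∎

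For $C\log^2n\le\log\kappa\le n$, Theorem 4 matches Theorem 2 and the first part of Theorem 1 up to a factor $O(\log^3n)$.

## 6 Conclusion

The generalized Laplacian treats random walks and epidemics alike once their edge weights are known. Starting from the network itself, their communication costs are far apart. The three degree-based operators can be partitioned with nearly linear communication. For the replicator, a polynomial approximation to the best conductance can require almost the entire edge set. Between these extremes, the cost grows linearly with the logarithm of the condition number. The same networks show that a polynomial Cheeger inequality for subcritical epidemics needs a quality function that is almost as costly as the eigenvalue itself.

Two questions remain open. The first is whether the worst-case cost is exactly $\Theta(n^2)$; our logarithmic loss comes from fixing the Gram matrix in Section 3.3. The second is whether a replicator community meeting the Cheeger guarantee can be found in nearly linear time on every network, given random access to its edges. Our bounds exclude algorithms that see the network only through a few sparsifiers, or through a few passes with small memory, but they do not settle this question.
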